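# On Estimating Quadratic Loss With Generalized Degrees of Freedom: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

The main theorem of Ye (1998) says that, for independent normal responses with known common variance, the generalized degrees of freedom (GDF) give the best constant correction to the residual sum of squares as an estimate of quadratic loss, and that the corrected estimate is unbiased. I give a self-contained proof, assuming only that the expectations that define the GDF are finite. The proof factors a difference of two squares and compares the slopes of the two sides of one identity. It needs no covariance formula, no integration by parts, and no theorem on passing a limit through an integral. The ingredients are classical and the saving is modest. It concerns the GDF as Ye defines them, by sensitivities. If they are instead defined by covariances, the known proof is already a few lines of algebra, and I do not improve on it.

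KEY WORDS: Covariance penalty; Degrees of freedom; Exponential tilting; Loss estimation; Model selection.

## 1. INTRODUCTION

A least squares fit on $p$ linearly independent variables has an unbiased estimate of its quadratic loss, obtained by adding $(2p-n)\sigma^2$ to the residual sum of squares (Mallows 1973). Once the variables are chosen from the data, counting them no longer gives the right correction. Ye (1998, thm. 1) showed that the count should be replaced by the total sensitivity of the expected fitted values to the true means. His result covers regression trees, subset selection, and other discontinuous procedures.

The simplest proof that I know is Ye's own, which passes through a covariance. The first stage expands the loss and evaluates the moments of the noise, showing that the best correction is determined by $\sum_i\operatorname{cov}(\hat\mu_i,y_i)$. This calculation underlies the optimism theorem of Efron (1986, 2004). Later accounts include those of Janson, Fithian, and Hastie (2015) and Oliveira, Lei, and Tibshirani (2021). The second stage identifies each covariance with a sensitivity by differentiating under the integral sign. Ye leaves its justification to the reader. It is supplied by the differentiation theorem for exponential families, whose usual proof rests on dominated convergence (Lehmann and Romano 2005, thm. 2.7.1).

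A related approach differentiates the fitted values themselves. Stein (1981) did so for weakly differentiable estimators, and Tibshirani (2015) and Mikkelsen and Hansen (2018) allowed certain discontinuities. Those results have a different purpose and need regularity that Ye's theorem does not.

In this article I merge the two stages. The loss minus the residual sum of squares is a single inner product with the noise. Its mean, including the term $-n\sigma^2$, can be read from the formula for shifting a normal density. The only estimate needed is a bound on the remainder of the exponential series.

Section 2 gives the definition. Section 3 states the theorem and two consequences, and Section 4 discusses what has been simplified. Proofs are in the Appendix.

## 2. GENERALIZED DEGREES OF FREEDOM

Let

$$\mathbf Y=\boldsymbol\mu+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim \mathrm N(\mathbf 0,\sigma^2\mathbf I),\tag{1}$$

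where $\boldsymbol\mu\in\mathbf R^n$ is fixed and $\sigma>0$ is known. A modeling procedure $\mathcal M$ is a measurable map $\mathbf Y\mapsto\hat{\boldsymbol\mu}(\mathbf Y)\in\mathbf R^n$. Write $\mathbf e_i$ for the $i$th coordinate vector.

For a linear fit $\hat{\boldsymbol\mu}=H\mathbf Y$, raising $y_i$ by $s$ raises $\hat\mu_i$ by $sH_{ii}$, and these slopes add up to the usual degrees of freedom. A discontinuous fit is handled by averaging before taking the slope.

*Definition 1* (Ye 1998). Suppose that

$$E|\hat\mu_i(\mathbf Y+s\mathbf e_i)|<\infty\quad\text{for every } i \text{ and all } s \text{ near } 0,\tag{2}$$

and put $m_i(s)=E\hat\mu_i(\mathbf Y+s\mathbf e_i)$. The GDF of $\mathcal M$ are

$$D(\mathcal M)=\sum_{i=1}^n h_i,\qquad h_i=\frac{dm_i}{ds}(0).$$

Condition (2) says only that the functions to be differentiated are defined, so it is implicit in Ye's statement. The existence of the derivatives will come out of the proof.

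## 3. EVALUATION OF A MODELING PROCEDURE

Denote the loss and the residual sum of squares by

$$L=\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|^2,\qquad \mathrm{RSS}=\|\hat{\boldsymbol\mu}-\mathbf Y\|^2 .$$

For each constant $P$, consider the estimate of $L$ given by

$$A(P)=\mathrm{RSS}-n\sigma^2+2P\sigma^2 .$$

Write $D=D(\mathcal M)$. Ye's extended Akaike criterion is $A_e=A(D)$.

*Theorem 1* (Ye 1998). Assume (1) and (2). Then $D$ exists, the error $W=L-A_e$ is integrable with $EW=0$, and for every constant $P$,

$$E[L-A(P)]^2=EW^2+4\sigma^4(P-D)^2,\tag{3}$$

where both sides may be infinite. Hence $P=D$ minimizes the left side, and it is the only minimizer if $EW^2<\infty$. Moreover $A_e$ is unbiased: $EA_e=EL$, whether this value is finite or infinite.

The proof is in the Appendix. It also yields the covariance form of the GDF, and Ye's second theorem follows directly.

*Corollary 1.* Under (1) and (2), $h_i=E[\varepsilon_i\hat\mu_i]/\sigma^2$ for each $i$.

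*Corollary 2* (Ye 1998, thm. 2). Assume (1), (2), and $D\ne n$. Then $\mathrm{RSS}/(n-D)$ has mean $\sigma^2$ if and only if $E(\mathbf Y-\hat{\boldsymbol\mu})'(\hat{\boldsymbol\mu}-\boldsymbol\mu)=0$.

*Remark 1.* Subset regression, and a tree that fits the average in each terminal node, both project $\mathbf Y$ orthogonally onto a subspace chosen from the data. Thus $\|\hat{\boldsymbol\mu}\|\le\|\mathbf Y\|$, condition (2) holds, and $EL$ and $EW^2$ are finite. For general procedures, either of these two quantities can be infinite while the other is finite.

*Example 1.* Take $n=1$, $\mu=0$, and $\sigma=1$, so that $L-\mathrm{RSS}=2y\hat\mu-y^2$. Both of the following procedures satisfy (2).

a. Let $\hat\mu=|y|^{-1/2}$, with $\hat\mu(0)=0$. Then $EL=E|y|^{-1}=\infty$, but $E(y\hat\mu)^2=E|y|<\infty$. Thus $EW^2<\infty$, and the best $P$ is unique although the risk is infinite.

b. Let $\hat\mu=e^{y^2/4}/(1+|y|)$. Then $EL=(2\pi)^{-1/2}\int(1+|y|)^{-2}\,dy<\infty$, but $E(y\hat\mu)^2=\infty$. Thus (3) is infinite for every $P$, and the condition for uniqueness cannot be dropped.

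## 4. DISCUSSION: WHAT HAS BEEN SIMPLIFIED

A complete version of the earlier proof introduces the covariance, evaluates $E\|\boldsymbol\varepsilon\|^2$, and invokes or proves the differentiation theorem. Here one comparison of slopes replaces these steps, and a pointwise inequality justifies it. Ye's printed proof takes less space because it omits the justification. The last step, that a mean minimizes squared error, is the same in both proofs.

The individual devices are not new. Treating a correction to $\mathbf Y$ as the basic object follows Stein (1981). The shift formula is the finite-dimensional case of that of Cameron and Martin (1944), and differentiating such a formula is a familiar route to Stein's identity (see, e.g., Dehò, De Vecchi, Morando, and Ugolini 2026, sec. 5). The remainder bound is a second-order version of the textbook bound for exponential families. My contribution is only their arrangement into a direct proof under (2).

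There is a limit to what any proof can avoid. Suppose that $f(\mathbf Y+s\mathbf e_i)$ is integrable for $s$ near $0$. Apply Theorem 1 to the procedure $\mathbf y\mapsto\{\mathbf y+\boldsymbol\mu+f(\mathbf y)\mathbf e_i\}/2$, in which $\boldsymbol\mu$ is a constant vector. The conclusion $EW=0$ becomes

$$E[\varepsilon_i f(\mathbf Y)]=\sigma^2\frac{d}{ds}Ef(\mathbf Y+s\mathbf e_i)\Big|_{s=0}.$$

Every proof of Theorem 1 therefore establishes this classical identity.

One can set the identity aside by *defining* $D$ as $\sum_iE[\varepsilon_i\hat\mu_i]/\sigma^2$ whenever these expectations are finite. Then $EW=0$ follows by taking expectations in (A.1), and (3) follows as in the Appendix. That is the known algebraic argument, and it says nothing about sensitivities.

## APPENDIX: PROOFS

### Proof of Theorem 1

Put $\mathbf g=2\hat{\boldsymbol\mu}-\mathbf Y-\boldsymbol\mu$. Factoring a difference of squares gives

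$$L-\mathrm{RSS}=\sum_{i=1}^n\varepsilon_ig_i.\tag{A.1}$$

Fix $i$. Completing the square shows that the density of $\mathbf Y$, multiplied by $e^{t(y_i-\mu_i)}$, equals $e^{\sigma^2t^2/2}$ times the density of $\mathbf Y+\sigma^2t\,\mathbf e_i$. So by (2) there is an $a>0$ such that, for $|t|\le a$, the variable $g_ie^{t\varepsilon_i}$ is integrable and

$$E[g_ie^{t\varepsilon_i}]=e^{\sigma^2t^2/2}\,\{2m_i(\sigma^2t)-\sigma^2t-2\mu_i\}.\tag{A.2}$$

Integrability at $t=\pm a$ makes $|g_i|e^{a|\varepsilon_i|}$ integrable, and hence also $\varepsilon_ig_i$. Termwise comparison of the exponential series gives

$$|e^{tx}-1-tx|\le(t/a)^2e^{a|x|},\qquad |t|\le a.$$

The left side of (A.2) is therefore $Eg_i+tE[\varepsilon_ig_i]+O(t^2)$. Thus $m_i$ is differentiable at $0$, and equating the slopes of the two sides at $t=0$ gives

$$E[\varepsilon_ig_i]=\sigma^2(2h_i-1).\tag{A.3}$$

Summing over $i$ and using (A.1), we obtain $E(L-\mathrm{RSS})=\sigma^2(2D-n)$. That is, $W$ is integrable with mean $0$, and so $EA_e=EL$.

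Finally, $L-A(P)=W+2\sigma^2(D-P)$. On squaring, the cross term is integrable with mean $0$, which gives (3). ∎

### Proof of Corollary 1

Because $g_i=2\hat\mu_i-2\mu_i-\varepsilon_i$, the left side of (A.3) equals $2E[\varepsilon_i\hat\mu_i]-\sigma^2$. ∎

### Proof of Corollary 2

Let $C=(\mathbf Y-\hat{\boldsymbol\mu})'(\hat{\boldsymbol\mu}-\boldsymbol\mu)$. Then $\mathrm{RSS}+C=(\mathbf Y-\hat{\boldsymbol\mu})'\boldsymbol\varepsilon$, which by Corollary 1 is integrable with mean $\sigma^2(n-D)$. Hence $E(\mathrm{RSS})=\sigma^2(n-D)$ exactly when $EC=0$. ∎

## REFERENCES

Cameron, R. H., and Martin, W. T. (1944), "Transformations of Wiener Integrals Under Translations," *Annals of Mathematics*, 45, 386–396.

Dehò, S., De Vecchi, F. C., Morando, P., and Ugolini, S. (2026), "Invariance Properties of Brownian Motion via Lie's Symmetries," arXiv:2602.18251.

Efron, B. (1986), "How Biased Is the Apparent Error Rate of a Prediction Rule?," *Journal of the American Statistical Association*, 81, 461–470.

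——— (2004), "The Estimation of Prediction Error: Covariance Penalties and Cross-Validation," *Journal of the American Statistical Association*, 99, 619–632.

Janson, L., Fithian, W., and Hastie, T. (2015), "Effective Degrees of Freedom: A Flawed Metaphor," *Biometrika*, 102, 479–485.

Lehmann, E. L., and Romano, J. P. (2005), *Testing Statistical Hypotheses* (3rd ed.), New York: Springer.

Mallows, C. L. (1973), "Some Comments on $C_p$," *Technometrics*, 15, 661–675.

Mikkelsen, F. R., and Hansen, N. R. (2018), "Degrees of Freedom for Piecewise Lipschitz Estimators," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 54, 819–841.

Oliveira, N. L., Lei, J., and Tibshirani, R. J. (2021), "Unbiased Risk Estimation in the Normal Means Problem via Coupled Bootstrap Techniques," arXiv:2111.09447.

Stein, C. M. (1981), "Estimation of the Mean of a Multivariate Normal Distribution," *The Annals of Statistics*, 9, 1135–1151.

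Tibshirani, R. J. (2015), "Degrees of Freedom and Model Search," *Statistica Sinica*, 25, 1265–1296.

Ye, J. (1998), "On Measuring and Correcting the Effects of Data Mining and Model Selection," *Journal of the American Statistical Association*, 93, 120–131.
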